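# Optimal rates for testing equality of quantile density functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Populations have the same quantile density function exactly when they differ only in location. We study tests of this hypothesis from $k$ independent uncensored samples of size $n$. The densities are bounded, have bounded variance and lie in a Sobolev ball of order $s$. Separation is measured in $L_2$ after the best alignment of the densities. We determine the minimax separation rate up to constants whenever $k$ is fixed or of the order of a power of $n$.

In this range, the unknown locations leave the rate unchanged if and only if $k=O(n^{2s-3/2})$. For two samples they cost a factor $(\log n)^{s/(4s+1)}$ precisely when $s<3/4$. With polynomially many samples, the rate stops improving at $(n\log n)^{-s/2}$ if $s\ge1$ and at $(\log n/n)^{1/2}$ if $s<1$. The tests use the parameters of the class, and one of them requires a search that is exponential in $k$.

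Keywords: *Quantile density function, hazard quantile function, location shift model, minimax testing, incidental parameters.*

## 1 Introduction

Let $X$ have density $f$ and quantile function $Q$. The quantile density function (Parzen (1979)) and the hazard quantile function (Nair and Sankaran (2009)) are

$$q(u)=Q'(u)=\frac1{f(Q(u))},\qquad H(u)=\frac1{(1-u)q(u)}. \tag{1.1}$$

Estimators of $q$ have been given by Jones (1992), Soni et al. (2012), Chesneau et al. (2016) and Jacobsen and Neumeyer (2026), among others. One motivation of Soni et al. (2012) was to compare failure behaviour by testing whether two populations have the same $q$. The present article asks how small a departure from this hypothesis any test can detect, for two populations and for many.

For locally absolutely continuous quantile functions, the statements $q_1=\dots=q_k$ and $H_1=\dots=H_k$ are both equivalent to

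$$\mathcal H_0:\quad f_i=f(\cdot-\tau_i),\ i=1,\dots,k,\quad\text{for some } f,\tau_1,\dots,\tau_k. \tag{1.2}$$

We take (1.2) as the null hypothesis. It is the assumption of identically distributed errors in the one-way layout. For logarithms of lifetimes, it is the accelerated life model.

Procedures for checking a location shift were developed by Doksum and Sievers (1976), Koenker and Xiao (2002) and Ding et al. (2016). Zhan and Hart (2014) considered equality of a large number of densities. Without shifts, the optimal rate for two densities of smoothness $s$ is $n^{-2s/(4s+1)}$ (Ingster and Suslina (2003), Arias-Castro et al. (2018)).

The closest work is Collier (2012), who tested whether two periodic signals in white noise are shifts of each other. At noise level $n^{-1/2}$, he obtained the lower bound $n^{-2s/(4s+1)}$ and an upper bound larger by a factor $(\log n)^{s/(4s+1)}$. We know of no earlier matching bounds for (1.2). When $k$ grows, the locations are incidental parameters in the sense of Neyman and Scott (1948), and we shall see that they can change the power of $n$.

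We observe independent variables $X_{ij}\sim f_i$, for $i\le k$ and $j\le n$, where $k\ge2$. For $s>0$, let $\mathcal F$ be the class of densities $f$ on $\mathbb R$, with characteristic function $\varphi$, such that

(i) $f\le M$;

(ii) the variance of $f$ is at most $M$;

(iii) $(2\pi)^{-1}\int|t|^{2s}|\varphi(t)|^2dt\le M$.

Throughout, $M$ is fixed and exceeds a constant $M_0(s)$, so that $\mathcal F$ contains the examples of Section 3.

For $k$-tuples $u,u'$ in a real Hilbert space, with averages $\bar u,\bar u'$, put

$$V(u,u')=\frac1k\sum_i\langle u_i-\bar u,u_i'-\bar u'\rangle,\qquad V(u)=V(u,u)=\frac1{2k^2}\sum_{i,j}\|u_i-u_j\|^2 .$$

For functions in $L_2(\mathbb R)$ and $\tau\in\mathbb R^k$, write $u^\tau=(u_i(\cdot+\tau_i))_{i\le k}$. The distance of $\mathbf f=(f_1,\dots,f_k)$ from the null hypothesis is

$$\Delta(\mathbf f)=\inf_{\tau\in\mathbb R^k}V(\mathbf f^\tau)^{1/2}. \tag{1.3}$$

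Like the quantile densities, it is unaffected by translating the populations, and it vanishes exactly under $\mathcal H_0$. The minimax risk over all tests $\phi$, possibly randomized, is

$$R(\rho)=\inf_\phi\Big\{\sup_{\mathbf f\in\mathcal F^k,\ \Delta=0}E\phi+\sup_{\mathbf f\in\mathcal F^k,\ \Delta\ge\rho}E(1-\phi)\Big\}.$$

Fix $A,\varepsilon>0$. Our main result, Theorem 4.1, is that $R(\rho)$ passes from one to zero when $\rho$ is of the order

$$\rho_{n,k}=\begin{cases}
(n^2k)^{-s/(4s+1)}, & \text{(a) } k\le An^{2s-3/2},\\[4pt]
\{n\min(n,\log k)\}^{-s/2}, & \text{(b) } s\ge1,\ k\ge n^{2s-3/2+\varepsilon},\\[4pt]
\Big(\dfrac{\log n}{n^2k}\Big)^{s/(4s+1)}+\Big(\dfrac{\log n}{n}\Big)^{1/2}, & \text{(c) } s<1,\ n^{2s-3/2+\varepsilon}\le k\le n^A.
\end{cases} \tag{1.4}$$

Several ingredients have precedents.

- The first test uses the Poisson product estimator of an exponential (see Beskos et al. (2006)).
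- The second test minimizes a quadratic statistic over shifts, as in Collier (2012).
- The resolution $\min\{n,(n\log k)^{1/2}\}$ behind case (b) also occurs for binomial mixtures (Vinayak et al. (2019)).
- It is classical that differences of observations need not determine a law up to translation (Kagan et al. (1973)).
- Hidden Fourier phases and logarithmic alignment thresholds appear in Gaussian multi-reference alignment (Bandeira et al. (2019), Romanov et al. (2021)).
- Our last lower bound is related to the second moment argument for clustering in Banks et al. (2018).

Section 2 constructs the two tests, and Section 3 gives examples of populations that no test can distinguish. Section 4 combines these results and compares the rates. Below, $c$ and $C$ denote positive constants depending only on $s,M,A,\varepsilon$ and a prescribed risk $\alpha\in(0,1)$. Limits are taken as $n\to\infty$, uniformly over $\mathcal F^k$ and over the stated range of $k$.

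## 2 Tests for equality of quantile density functions

Let $m=\lfloor n/7\rfloor$. Let $\mu_i$ be the mean of $f_i$, and let $\tilde\mu_i$ be a median of the first $m$ observations of sample $i$. By the inequalities of Chebyshev and Hoeffding,

$$\max_i|\tilde\mu_i-\mu_i|\le2\sqrt M \tag{2.1}$$

with probability at least $1-ke^{-m/8}$. In both proofs of this section we condition on these observations and assume (2.1).

The first test compares the characteristic functions of the centred populations,

$$\theta_i(t)=\varphi_i(t)e^{-\mathrm it\mu_i},\qquad |t|\le J.$$

Let $\tilde\varphi_i$ be the empirical characteristic function of $m$ further observations. Draw an independent Poisson variable $N_i$ with mean $m$. From $N_i$ new observations $X'_{ij}$, form

$$\Pi_i(t)=e^{-\mathrm it\tilde\mu_i}\prod_{j\le N_i}\Big(1-\frac{\mathrm it(X'_{ij}-\tilde\mu_i)}m\Big),\qquad Z_i=\tilde\varphi_i\,\Pi_i .$$

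Repeat the construction with unused observations, keeping $\tilde\mu_i$, to obtain an independent copy $Z_i'$. If any Poisson variable exceeds $2m$, accept $\mathcal H_0$. Otherwise reject for large values of

$$T=V(Z,Z'), \tag{2.2}$$

where the inner product is $\langle u,u'\rangle=(2\pi)^{-1}\operatorname{Re}\int_{-J}^J u(t)u'(t)^*\,dt$ and the star denotes conjugation.

**Theorem 2.1.** *Let $s\ge3/4$, $k\le e^{m/16}$ and $J\ge1$. For large $n$, we have $R(\rho)\le\alpha$ whenever*

$$\rho^2\ge C\Big\{J^{-2s}+e^{5MJ^2/m}\frac{\sqrt J}{n\sqrt k}\Big\}.$$

*Proof.* Some Poisson variable exceeds $2m$ with probability at most $2ke^{-m/3}=o(1)$. We may therefore calculate as if observations were unlimited. The Poisson generating function gives

$$E\Pi_i(t)=e^{-\mathrm it\mu_i},\qquad E|\Pi_i(t)|^2=\exp\{t^2E(X'_{i1}-\tilde\mu_i)^2/m\}\le e^{5Mt^2/m}.$$

Put $\Gamma=e^{5MJ^2/m}$ and write

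$$Z_i-\theta_i=(\tilde\varphi_i-\varphi_i)\Pi_i+\varphi_i(\Pi_i-E\Pi_i).$$

The two terms are centred and uncorrelated.

The covariance operator of the first term has trace at most $CJ\Gamma/m$. Given $\Pi_i$, the inner product of this term with a function $u$ is a centred average of $m$ independent variables. By Plancherel's identity and $f_i\le M$, its variance is at most $M\|\Pi_iu\|^2/m$. Hence the operator norm is at most $M\Gamma/m$, and the Hilbert–Schmidt norm is at most $C\Gamma\sqrt J/m$.

For the second term, the Hilbert–Schmidt norm of the covariance is bounded by its trace, which is at most

$$\frac{C\Gamma}m\int_{-J}^Jt^2|\varphi_i(t)|^2dt\le\frac{C\Gamma\sqrt J}m .$$

Here we used $t^2\le\sqrt J(1+|t|^{2s})$ for $|t|\le J$, which holds since $s\ge3/4$.

Thus the covariance $\Sigma_i$ of $Z_i$ has Hilbert–Schmidt norm at most $\sigma=C\Gamma\sqrt J/n$. We have $ET=V(\theta)$ and

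$$\begin{aligned}\operatorname{Var}T&=\frac2{k^2}\sum_i\langle\Sigma_i(\theta_i-\bar\theta),\theta_i-\bar\theta\rangle+\frac1{k^2}\sum_{i,j}\Big(1_{\{i=j\}}-\frac1k\Big)^2\operatorname{tr}(\Sigma_i\Sigma_j)\\&\le\frac{2\sigma V(\theta)+\sigma^2}k .\end{aligned}$$

Under $\mathcal H_0$, $V(\theta)=0$. In general, condition (iii) gives $V(\theta)\ge\Delta^2-MJ^{-2s}$. Reject when $T>2\sigma/\sqrt{\alpha k}$. Chebyshev's inequality completes the proof. □

The factor $\Gamma$ makes high frequencies expensive, so rough densities call for a second test, which searches over alignments.

Let $K_J=J\,1_{[-1/(2J),1/(2J)]}$. Let $\tilde f_i$ and $\tilde f_i'$ be the kernel estimators with kernel $K_J$ from the second and third batches of $m$ observations of sample $i$. Set

$$J=\Big(\frac{n^2k}{\log n}\Big)^{1/(4s+1)},\qquad \mathcal T=\prod_{i\le k}\Big\{\tilde\mu_i+\frac lJ:\ l\in\mathbb Z,\ \frac{|l|}J\le2\sqrt M+1\Big\},$$

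$$N=mk,\qquad x=2\log|\mathcal T|,\qquad B=C_1\Big(1+\frac{J\log n}N\Big),\qquad \beta=\frac{\sqrt{Jx}+x}N .$$

Call $\tau\in\mathcal T$ *admissible* if the pooled estimator $k^{-1}\sum_i\tilde f_i(\cdot+\tau_i)$ is bounded by $B$. This excludes alignments that create a spike by stacking observations from different samples. Accept $\mathcal H_0$ if and only if some admissible $\tau$ satisfies

$$V(\tilde f^\tau,\tilde f'^\tau)\le C_2(\beta+J^{-2s}). \tag{2.3}$$

The constants $C_1\ge M$ and then $C_2$ are taken sufficiently large.

**Theorem 2.2.** *Let $s<1$ and $k\le n^A$. Then $R(\rho)\to0$ whenever*

$$\rho\ge C\Big\{\Big(\frac{\log n}{n^2k}\Big)^{s/(4s+1)}+\Big(\frac{\log n}n\Big)^{1/2}\Big\}.$$

*Proof.* We have $x\asymp k\log n$ and $\beta\asymp J^{-2s}+\log n/n$. Put $p_i=K_J*f_i$, $e_i=\tilde f_i-p_i$ and $e_i'=\tilde f_i'-p_i$. Denote the averages of $e^\tau$ and $e'^\tau$ by $\bar e_\tau$ and $\bar e'_\tau$. Then

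$$V(\tilde f^\tau,\tilde f'^\tau)=V(p^\tau)+V(p^\tau,e^\tau+e'^\tau)+\frac1k\sum_i\langle e_i,e_i'\rangle-\langle\bar e_\tau,\bar e'_\tau\rangle. \tag{2.4}$$

For fixed functions $u_i$, the quantity $k^{-1}\sum_i\langle u_i,e_i^\tau\rangle$ is the centred average of the $N$ variables $(K_J*u_i)(X_{ij}-\tau_i)$. By Bernstein's inequality, with probability at least $1-2e^{-x}$ its modulus is at most

$$C\Big\{\Big(\frac xN\cdot\frac1k\sum_i\|u_i\|^2\Big)^{1/2}+\frac xN\max_i\|u_i\|_\infty\Big\}. \tag{2.5}$$

Since $|\mathcal T|e^{-x}\to0$, we can take a union bound over $\tau$. The second term of (2.4) is then at most $V(p^\tau)/2+Cx/N$ in modulus. The third term does not depend on $\tau$. It has mean zero and variance at most $CJ/(km^2)=o(\beta^2)$.

For the last term, we first show that, with probability $1-o(1)$,

$$\|\bar e_\tau\|\le r:=C_3\sqrt{(J+x)/N}\quad\text{for every admissible }\tau. \tag{2.6}$$

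We use Talagrand's inequality for independent variables that need not be identically distributed (Klein and Rio (2005)). Let $S$ be the supremum of a separable family of sums of centred functions of these variables. Suppose that each summand is bounded in modulus by $b$ and each sum has variance at most $v$. Then $S\le C(ES+\sqrt{vx}+bx)$ with probability at least $1-e^{-x}$.

Apply this to

$$S_\tau=\sup\{\langle u,\bar e_\tau\rangle:\ \|u\|\le r,\ \|u\|_\infty\le B\}.$$

We have $ES_\tau\le r\sqrt{J/N}$. Also $Bx\le C(J+x)$, since $x\log n/N\to0$. Hence, for large $C_3$ and simultaneously for all $\tau\in\mathcal T$,

$$S_\tau\le C\Big\{r\sqrt{\frac{J+x}N}+\frac{J+x}N\Big\}<r^2 .$$

If $\tau$ is admissible, then $\|\bar e_\tau\|_\infty\le B$. If also $\|\bar e_\tau\|>r$, the choice $u=r\bar e_\tau/\|\bar e_\tau\|$ gives $S_\tau>r^2$. This contradiction proves (2.6).

Now condition on the second batch, and apply (2.5) to the third batch with $u_i=\bar e_\tau$. For all admissible $\tau$,

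$$|\langle\bar e_\tau,\bar e'_\tau\rangle|\le C\big(r\sqrt{x/N}+Bx/N\big)\le C(\beta+\beta^2\log n)\le C\beta.$$

Thus, with probability $1-o(1)$, every admissible $\tau$ satisfies

$$\tfrac12V(p^\tau)-C\beta\le V(\tilde f^\tau,\tilde f'^\tau)\le\tfrac32V(p^\tau)+C\beta. \tag{2.7}$$

Since $s<1$, condition (iii) implies $\|f_i(\cdot+h)-f_i\|\le C|h|^s$. Hence $\|p_i-f_i\|\le CJ^{-s}$, and $V(p^\tau)^{1/2}\ge\Delta-CJ^{-s}$ for every $\tau$. By (2.7), the test rejects under the stated alternatives.

Under $\mathcal H_0$, (2.1) provides $\tau^*\in\mathcal T$ with $|\tau_i^*-\mu_i|\le1/J$ for all $i$. Then $V(p^{\tau^*})\le CJ^{-2s}$, and it remains to check that $\tau^*$ is admissible.

Partition the line into intervals of length $1/J$. Let $\lambda_l\le NM/J$ be the expected number of shifted second-batch observations in the $l$th interval, so that $\sum_l\lambda_l=N$. Take $t=e^2NM/J+2\log N$. By Chernoff's bound, the probability that some count reaches $t$ is at most

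$$\sum_l(e\lambda_l/t)^t\le\sum_l(e\lambda_l/t)e^{1-t}\le e^2Ne^{-t}\to0 .$$

Outside this event the pooled estimator is at most $2tJ/N\le B$. □

## 3 Examples of indistinguishable populations

Suppose that $P$ is a mixture of null distributions, and that $P'$ is a mixture which gives probability $1-o(1)$ to $\{\Delta\ge\rho\}$. Then $R(\rho)\ge1-\mathrm{TV}(P,P')-o(1)$. To verify separation we use

$$\Delta^2\ge\frac1{2k^2}\sum_{i,j}d(f_i,f_j)^2,\qquad d(f,f')=\inf_{\tau\in\mathbb R}\|f(\cdot-\tau)-f'\|. \tag{3.1}$$

Each fixed smooth density $g$ below satisfies $\|g(\cdot-\tau)-g\|\ge c\min(|\tau|,1)$.

The first examples consist of a smooth density carrying rapid oscillations. A sample locates the smooth part only to within about $n^{-1/2}$, and this conceals the phases of the oscillations.

**Theorem 3.1.**

(i) *If $s\ge1$, then $R\big(c\{n\min(n,\log(nk))\}^{-s/2}\big)\to1$, uniformly in $k\ge2$.*

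(ii) *If $s<1$ and $k\le n^A$, then $R\big(c(\log n/n)^{1/2}\big)\to1$.*

*Proof.* Let $g$ be either the standard normal density or the density proportional to $\{\sin(x/4)/x\}^4$. The Fourier transform of the latter is supported in $[-1,1]$. For $\vartheta$ in the torus $(\mathbb R/2\pi\mathbb Z)^r$, put

$$h_\vartheta(x)=a\sum_{l=1}^r\sin(\omega_lx+\vartheta_l),\qquad f_\vartheta=g(1+h_\vartheta)/z_\vartheta,$$

where $z_\vartheta$ normalizes the density.

In all the choices below, $ar\to0$ and $ar\max_l\omega_l^s\le1$, so that $f_\vartheta\in\mathcal F$. The frequencies and their pairwise distances are at least $\sqrt n$. For the normal $g$ we have $z_\vartheta^n=1+O(ne^{-\min_l\omega_l^2/2})=1+o(1/k)$, and for the other $g$ we have $z_\vartheta=1$.

Translate each population by an independent variable with density $g$. Under the null mixture, all populations have phase vector $0$. Under the alternative, $\lfloor k/2\rfloor$ of them have phase vector $\vartheta$ instead. By (3.1), the alternative satisfies $\Delta^2\ge\frac29d(f_0,f_\vartheta)^2$.

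We first bound this distance. Put $u=g(\cdot-\tau)-g$. Apart from normalization,

$$f_0(\cdot-\tau)-f_\vartheta=u+g(h_{-\tau\omega}-h_\vartheta)+uh_{-\tau\omega}.$$

The last term has norm at most $ar\|u\|$. At frequencies of modulus at least $\sqrt n$, the Fourier transforms of $g^2$ and $g\,g(\cdot-\tau)$ are $O(e^{-n/4})$. Expanding the squared norm of the first two terms therefore gives

$$\|f_0(\cdot-\tau)-f_\vartheta\|^2\ge c\Big\{\min(\tau^2,1)+a^2\sum_l|e^{-\mathrm i\tau\omega_l}-e^{\mathrm i\vartheta_l}|^2\Big\}-Ce^{-cn}. \tag{3.2}$$

Next let $p_\vartheta$ be the joint density of one randomly translated sample $\mathbf x=(x_1,\dots,x_n)$, and let $p$ be the corresponding density when $a=0$. Expand

$$G(\vartheta)=\prod_{j\le n}\{1+h_\vartheta(x_j)\}=\sum_{\nu\in\mathbb Z^r}G_\nu\,e^{\mathrm i\nu\cdot\vartheta}.$$

Since $h_\vartheta(x-\tau)=h_{\vartheta-\tau\omega}(x)$,

$$z_\vartheta^n\,p_\vartheta=p\sum_\nu G_\nu\,e^{\mathrm i\nu\cdot\vartheta}\chi(\nu\cdot\omega),\qquad\chi(t)=E_p(e^{-\mathrm it\tau}\mid\mathbf x).$$

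The term $\nu=0$ does not depend on $\vartheta$. Hence the two $k$-sample mixtures have total variation distance $o(1)$ provided that

$$\sum_{\nu\ne0}E_p|G_\nu\,\chi(\nu\cdot\omega)|=o(1/k). \tag{3.3}$$

As $G\ge0$, we have $|G_\nu|\le G_0$ and $E_pG_0\le2$. For the normal $g$, $|\chi(t)|=\exp\{-t^2/(2n+2)\}$. For the other $g$, the conditional density of $\tau$ is proportional to a product of $n+1$ translates of $g$. In that case $\chi(t)=0$ for $|t|>n+1$.

(i) Take $r=1$, $\vartheta=\pi$ and $a=\omega^{-s}$. Condition (3.3) holds for the normal $g$ with $\omega^2=4(n+1)\log(nk)$, and for the other $g$ with $\omega=n+2$. Use the choice with the smaller $\omega$.

If $|\tau|\le1/\omega$, the second term in the braces of (3.2) is at least $2a^2$. Otherwise the first term is at least $\omega^{-2}\ge a^2$. Thus $d(f_0,f_\pi)\ge c\omega^{-s}$, which proves (i).

(ii) Take the normal $g$. Fix $\eta>0$ with $s(1/2+3\eta)<1/2$, and set

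$$J=n^{1/2+3\eta},\qquad r=\lfloor\eta\log n/\log6\rfloor,\qquad a=2b/\sqrt n,$$

where the constant $b\le1/2$ is chosen below.

Since $\sum_\nu2^{-|\nu|_1}=3^r$, there are at most $6^r\le n^\eta$ vectors with $|\nu|_1\le r$. Draw the $\omega_l$ independently and uniformly from $[J,2J]$. For each $\nu\ne0$, the probability that $|\nu\cdot\omega|<n^{1/2+\eta}$ is at most $2n^{-2\eta}$. We can therefore fix $\omega$ such that

$$|\nu\cdot\omega|\ge n^{1/2+\eta}\quad\text{whenever }0<|\nu|_1\le r. \tag{3.4}$$

These $\nu$ contribute at most $2n^\eta\exp(-n^{2\eta}/4)$ to (3.3).

For the remaining $\nu$, note that $|G_\nu|$ is unchanged when the sample is translated. Its moments can thus be computed for independent standard normal $x_j$. By (3.4),

$$E\,G(\vartheta)G(\vartheta')=\Big\{1+\frac{2b^2}n\sum_l\cos(\vartheta_l-\vartheta_l')\Big\}^n+O(e^{-n/2}).$$

The Fourier coefficients of the main term are bounded by those of $\exp\{2b^2\sum_l\cos(\vartheta_l-\vartheta'_l)\}$. Consequently

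$$E|G_\nu|^2\le\prod_l\sum_{j\ge0}\frac{b^{4j+2|\nu_l|}}{j!\,(j+|\nu_l|)!}+O(e^{-n/2})\le e^rb^{2|\nu|_1}+O(e^{-n/2}).$$

At most $(2n+1)^r=e^{O(\log^2n)}$ coefficients are nonzero. It follows that

$$\sum_{|\nu|_1>r}E|G_\nu|\le e^{r/2}(2b)^r3^r+O(e^{-n/5})\le(10b)^r+O(e^{-n/5}).$$

For a sufficiently small constant $b$, this is $O(n^{-A-1})$. Hence (3.3) holds.

It remains to choose $\vartheta$. Let it be uniform on the torus. For fixed $\tau$ and $0<\delta<1$, Markov's inequality gives

$$P\Big(\sum_l|e^{-\mathrm i\tau\omega_l}-e^{\mathrm i\vartheta_l}|^2\le4\delta^2r\Big)\le e^{4r}\big(Ee^{-|1-e^{\mathrm i\vartheta_1}|^2/\delta^2}\big)^r\le(C\delta)^r .$$

A grid of mesh $\delta/(2J)$ in $[-1,1]$ has $O(J/\delta)$ points. Since $r\asymp\log n$, the union bound over this grid tends to zero for a small enough constant $\delta$. So there is a $\vartheta$ for which the sum is at least $\delta^2r$ for all $|\tau|\le1$. By (3.2), $d(f_0,f_\vartheta)^2\ge ca^2r\ge c\log n/n$. □

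The next examples carry a random perturbation. It is shared by all populations under the null hypothesis and drawn separately for each population under the alternative. The following lemma controls accidental agreements between two random alignments.

**Lemma 3.2.** *Let $\delta_1,\dots,\delta_k$ be independent variables in $[-2D,2D]$ with densities bounded by $C/D$. Let $y_i=y(\delta_i)$, where $y$ takes values in a Euclidean unit ball and $y(\delta)\perp y(\delta')$ whenever $|\delta-\delta'|\ge2$. Suppose that $\|Ey_i\|\le1/(k^2D)$ for all $i$. Then, for large $D$ and $0<t\le(\log D)/50$,*

$$E\Big(\frac1k\sum_{i\ne j}\langle y_i,y_j\rangle\Big)^2\le\frac CD,\qquad E\exp\Big(\frac tk\Big\|\sum_iy_i\Big\|^2\Big)\le2e^{34t}.$$

*Proof.* Expand the square in the first assertion. A term with a repeated pair has expectation at most $P(|\delta_i-\delta_j|<2)\le C/D$, and there are at most $2k^2$ such terms. Each of the at most $k^4$ other terms contains an index that occurs only once. Integrating over that index first bounds the term by $1/(k^2D)$. This gives the first assertion.

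For the second, we centre the sum and symmetrize with independent signs $\epsilon_i$. The expectation is then at most

$$e^{2t}\,E\exp\Big(\frac{8t}k\Big\|\sum_i\epsilon_iy_i\Big\|^2\Big).$$

Cut $[-2D,2D]$ into $O(D)$ blocks of length two. Let $m_b$ be the number of $\delta_i$ in block $b$, and let $S_b$ be the corresponding part of $\sum_i\epsilon_iy_i$. Nonadjacent blocks give orthogonal vectors, so $\|\sum_bS_b\|^2\le2\sum_b\|S_b\|^2$.

Put $u=16t/k$. Call a block *heavy* if $m_b\ge2$ and $um_b>1/4$. Given the $\delta_i$, the $S_b$ are independent. If $um_b\le1/4$, Gaussian linearization of the square and $\cosh z\le e^{z^2/2}$ give

$$E_\epsilon e^{u\|S_b\|^2}\le\det\Big(I-2u\sum_{\delta_i\in b}y_iy_i^{\mathsf T}\Big)^{-1/2}\le e^{2um_b}.$$

The bound $e^{2um_b}$ is immediate when $m_b\le1$. For a heavy block we use $u\|S_b\|^2\le um_b^2\le16tm_b$. The required expectation is therefore at most

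$$e^{34t}\,E\prod_b\big(1+1_{\{b\text{ heavy}\}}e^{16tm_b}\big).$$

The probability that specified blocks have specified counts $m_b$ is at most $\prod_b\binom k{m_b}(C/D)^{m_b}$. For heavy counts, $\binom k{m_b}\le(ek/m_b)^{m_b}\le(64et)^{m_b}$. On expanding the product, we see that its expectation is at most

$$\Big\{1+\sum_{j\ge2}\big(Cte^{16t}/D\big)^j\Big\}^{CD}.$$

This tends to one, because $e^{32t}\le D^{0.64}$. □

**Theorem 3.3.** *Let $k\le n^A$.*

(i) *For every $s>0$ and large $n$, $R\big(c(n^2k)^{-s/(4s+1)}\big)\ge1-\alpha$.*

(ii) *If $s<1$ and $k\ge n^{2s-3/2+\varepsilon}$, then $R\big(c\{\log n/(n^2k)\}^{s/(4s+1)}\big)\to1$.*

*Proof.* We may give the samples independent Poisson sizes with mean $2n$, since all sizes then exceed $n$ with probability $1-o(1)$.

*The mixtures.* Fix a smooth positive density $g$ with exponential tails that equals a constant $g_0$ on $[-1,2]$. Choose it so that each derivative of $\log g$ is bounded. Take $\psi\in C_c^\infty(0,1)$ with $\|\psi\|=1$ and $\int x^j\psi=0$ for $0\le j<\ell$, where $\ell\ge1$ is fixed below. For an integer $J$ and $\xi\in\{-1,1\}^J$, put

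$$\psi_l(x)=\sqrt J\,\psi(Jx-l),\qquad h_\xi=\frac\rho{\sqrt J}\sum_{l=0}^{J-1}\xi_l\psi_l,\qquad\rho=c_0J^{-s}.$$

For small $c_0$, every $g+h_\xi$ belongs to $\mathcal F$. In both parts, $J$ will lie between two positive powers of $n$.

Let $w=n^{-1/2}/\log n$ and $\tau_i=wU_i$, where the $U_i$ are independent and have a fixed $C^\infty$ density supported in $[-1,1]$. We consider three mixtures:

- under $P_*$, $f_i=g(\cdot-\tau_i)$;
- under $P_0$, $f_i=(g+h_\xi)(\cdot-\tau_i)$, with one uniform sign vector $\xi$;
- under $P_1$, $f_i=(g+h_{\xi^{(i)}})(\cdot-\tau_i)$, with independent uniform sign vectors.

Both $P_*$ and $P_0$ are null mixtures.

*Separation under $P_1$.* Fix $i\ne j$ and a shift $\tau$, and put $u=(g+h_{\xi^{(i)}})(\cdot-\tau)-g$. With the convention $u/\|u\|=0$ for $u=0$,

$$\|u-h_{\xi^{(j)}}\|^2\ge\rho^2-\langle u/\|u\|,h_{\xi^{(j)}}\rangle^2.$$

By Hoeffding's inequality, this is at least $3\rho^2/4$ except with probability $2e^{-J/8}$.

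The map $\tau\mapsto u$ is $CJ$-Lipschitz in $L_2$. A union bound over all pairs and over a grid of polynomial size thus covers $|\tau|\le1$. For $|\tau|>1$, the norm is at least $c-2\rho$. Hence $d(f_i,f_j)\ge\rho/2$ for all $i\ne j$, and $\Delta\ge\rho/4$, with probability $1-o(1)$.

*Likelihood ratios.* Condition on the observations outside $I=[-1/2,3/2]$. They have the same law under the three mixtures and are independent of the signs. The $\tau_i$ remain independent under this conditioning. Under $P_*$, the observations in $I$ form homogeneous Poisson processes. Let $L_0,L_1$ be the conditional likelihood ratios of $P_0,P_1$ with respect to $P_*$.

Let $\tau_i,\tau_i'$ be independent draws from the conditional law of the $i$th shift, and put $\delta_i=J(\tau_i'-\tau_i)$. Define $J\times J$ matrices

$$(B_i)_{ll'}=\langle\psi_l(\cdot-\tau_i),\psi_{l'}(\cdot-\tau_i')\rangle=\gamma(l'-l+\delta_i),\qquad\gamma(z)=\int\psi(x)\psi(x-z)\,dx.$$

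Each $B_i$ has operator norm at most one. It has at most two nonzero diagonals, since $\gamma$ vanishes outside $(-1,1)$. Set

$$v=\frac{2n\rho^2}{g_0J},\qquad\lambda=\frac{kv^2J}2=\frac{2c_0^4}{g_0^2}\,\frac{n^2k}{J^{4s+1}},\qquad Y_0=\frac{v^2}2\sum_i\|B_i\|_F^2\le\lambda,$$

where $\|\cdot\|_F$ is the Frobenius norm.

The exponential formula for Poisson processes gives $E_*(L_aL_b)=E_\delta F_{ab}$ for $a,b\in\{0,1\}$, where

$$F_{ab}=E\Big[\exp\Big(v\sum_i\xi^{(i)\mathsf T}B_i\,\zeta^{(i)}\Big)\,\Big|\,\delta\Big].$$

The two families of sign vectors are independent. The $\xi^{(i)}$ coincide if $a=0$ and are independent if $a=1$. The index $b$ governs the $\zeta^{(i)}$ in the same way.

Applying $\cosh z\le e^{z^2/2}$ to replace each sign vector by a Gaussian vector shows that, if $v\|B\|_{\rm op}<1$,

$$E\,e^{v\xi^{\mathsf T}B\zeta}\le\det(I-v^2BB^{\mathsf T})^{-1/2}\le\exp\frac{v^2\|B\|_F^2}{2(1-v^2\|B\|_{\rm op}^2)}. \tag{3.5}$$

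In particular,

$$F_{11}\le\exp\{Y_0/(1-v^2)\}. \tag{3.6}$$

*Part (i).* Take the smallest $J$ for which $\lambda$ is below a small constant depending on $\alpha$. Then $v\to0$, and (3.6) gives $E_*(L_1-1)^2\le e^{2\lambda}-1$. Thus $\mathrm{TV}(P_*,P_1)\le\alpha/2$, while $\rho\asymp(n^2k)^{-s/(4s+1)}$.

*Part (ii).* Take the smallest $J$ with $\lambda\le c_1\log n$, where $c_1$ is a small constant. Then $\rho$ has the order asserted in (ii).

If $J<4\lambda k$, then $\rho^2\le C\lambda/n$, and the assertion follows from Theorem 3.1(ii). We may therefore assume

$$v^2k^2=2\lambda k/J\le1/2. \tag{3.7}$$

Put $D=Jw$. The lower bound on $k$ gives $D\ge n^\eta$ for large $n$, where $\eta=\varepsilon/(8s+2)$. We shall compare $P_0$ directly with $P_1$.

We first verify the hypotheses of Lemma 3.2 for $y_i=B_i/\sqrt J$, with the Frobenius inner product. Up to a constant, the observations of sample $i$ outside $I$ have log likelihood

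$$\Lambda_i(\tau)=\sum_{X_{ij}\notin I}\log g(X_{ij}-\tau).$$

At the true shift, $\Lambda_i'$ is a centred Poisson sum of bounded terms. By Bernstein's inequality, with probability $1-o(1)$ its modulus there is at most $\sqrt n\log n$ for every $i$, and every sample has at most $4n$ points. It then follows that, on $[-w,w]$,

$$|\Lambda_i'|\le2\sqrt n\log n,\qquad|\Lambda_i^{(j)}|\le C_jn\quad(j\ge2). \tag{3.8}$$

We work on the event (3.8), which depends only on the observations outside $I$. On this event each derivative of $u\mapsto\Lambda_i(wu)$ is bounded. Hence the conditional density of $U_i$ and each of its derivatives are bounded. So $\delta_i$ has a density on $[-2D,2D]$ whose $j$th derivative is $O(D^{-j-1})$, for each $j\ge0$.

The moments of $\gamma$ of order less than $\ell$ vanish. Taylor's formula therefore shows that the entries of $EB_i$ are $O(D^{-\ell-1})$. Only $O(D)$ diagonals are nonzero, so $\|Ey_i\|\le CD^{-\ell}$. This is at most $1/(k^2D)$ once we fix $\ell>1+2A/\eta$. Finally, $B_i$ and $B_j$ occupy different diagonals if $|\delta_i-\delta_j|\ge2$. Thus Lemma 3.2 applies.

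Next we bound $F_{01}$ from below. The coordinates of $B_i^{\mathsf T}\xi$ are at most two in modulus. Jensen's inequality and $\log\cosh z\ge z^2/2-z^4/12$ give

$$F_{01}=E_\xi\prod_{i,l}\cosh\{v(B_i^{\mathsf T}\xi)_l\}\ge\exp(Y_0-C\lambda v^2). \tag{3.9}$$

To bound $F_{00}$, put $B=\sum_iB_i$ and

$$Y=\frac{v^2}2\|B\|_F^2=\frac\lambda k\Big\|\sum_iy_i\Big\|^2.$$

The matrix $B$ is Toeplitz. Its diagonal values $b_j$ vanish for $|j|>2D+1$, and $2D+1\le J/2$. Therefore

$$\|B\|_{\rm op}^2\le\Big(\sum_j|b_j|\Big)^2\le CD\sum_jb_j^2\le Cw\|B\|_F^2 .$$

Also $v^2\|B\|_{\rm op}^2\le1/2$, by (3.7). Now (3.5) yields

$$\log F_{00}\le\min(2Y,\ Y+CwY^2). \tag{3.10}$$

Combine (3.6), (3.9) and (3.10), using $e^a-e^b\le(a-b)_+e^a$. We obtain

$$\begin{aligned}E_*(L_0-L_1)^2&=E_\delta(F_{00}-2F_{01}+F_{11})\\&\le E_\delta\big[(|Y-Y_0|+CwY^2)e^{2Y}\big]+C\lambda v^2e^{2\lambda}.\end{aligned}$$

For small $c_1$, Lemma 3.2 with $t=4\lambda$ gives $E(Y-Y_0)^2\le C\lambda^2/D$ and $Ee^{4Y}\le2e^{136\lambda}$. By the Cauchy–Schwarz inequality,

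$$E_*(L_0-L_1)^2\le C\lambda e^{136\lambda}\big(D^{-1/2}+w+v^2\big).$$

The last factor is bounded by a negative power of $n$ whose exponent does not depend on $c_1$. Since $\lambda\le c_1\log n$, the right side tends to zero for small $c_1$. Averaging over the observations outside $I$ gives $\mathrm{TV}(P_0,P_1)\to0$. □

## 4 Comparison of rates

**Theorem 4.1.** *Let $s>0$, $M\ge M_0(s)$, $A,\varepsilon>0$ and $\alpha\in(0,1)$. There are constants $c,C>0$ such that, for all large $n$ and every $k\ge2$ in one of the ranges (a), (b), (c) of (1.4),*

$$R(C\rho_{n,k})\le\alpha\qquad\text{and}\qquad R(c\rho_{n,k})\ge1-\alpha .$$

*Proof.* Range (a) is nonempty for large $n$ only if $s\ge3/4$. Apply Theorem 2.1 with $J=(n^2k)^{1/(4s+1)}$. Since $J\le C\sqrt n$, the exponential factor is bounded. The lower bound is Theorem 3.3(i).

In range (b), $\log(nk)\asymp\log k$, so the lower bound is Theorem 3.1(i). For the upper bound, put

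$$k'=\min(k,\lfloor e^{m/16}\rfloor),\qquad J=b(m\log k')^{1/2}.$$

With $k'$ samples, the ratio of the second term to the first in Theorem 2.1 is at most

$$C(k')^{5Mb^2}(\log k')^{s+1/4}\big(n^{2s-3/2}/k'\big)^{1/2}.$$

Since $k'\ge n^{2s-3/2+\varepsilon}$, this ratio tends to zero for a small constant $b>0$. The resulting rate is $J^{-s}\asymp\rho_{n,k}$.

If $k'<k$, apply the test to $k'$ samples chosen at random. Recall that $V(\theta)=k^{-1}\sum_i\|\theta_i\|^2-\|\bar\theta\|^2$ and $\|\theta_i\|^2\le M$. Subsampling therefore changes $V(\theta)$ by $O_P((k')^{-1/2})=o_P(n^{-2s})$, and it keeps $V(\theta)=0$ under $\mathcal H_0$. The proof of Theorem 2.1 then applies to the chosen samples.

Range (c) follows from Theorems 2.2, 3.1(ii) and 3.3(ii). □

The same arguments cover known locations, where one tests $f_1=\dots=f_k$ against $V(\mathbf f)\ge\rho^2$. Take $\Pi_i\equiv1$ in Theorem 2.1, which removes the need for $s\ge3/4$, and take $w=0$ in Theorem 3.3(i). The rate is then $(n^2k)^{-s/(4s+1)}$ for all $s>0$ and $k\le n^A$.

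Every sequence $k\asymp n^\kappa$, with $\kappa\ge0$, falls under Theorem 4.1. Table 4.1 lists the outcome.

**Table 4.1** Minimax separation rates for $k\asymp n^\kappa$

| Smoothness | Number of samples | Rate | Attained by |
|---|---|---|---|
| $s\ge3/4$ | $\kappa\le2s-3/2$ | $(n^2k)^{-s/(4s+1)}$ | (2.2) |
| $s\ge1$ | $\kappa>2s-3/2$ | $(n\log n)^{-s/2}$ | (2.2) |
| $s<1$ | $2s-3/2<\kappa<1/(2s)$ | $\{\log n/(n^2k)\}^{s/(4s+1)}$ | (2.3) |
| $s<1$ | $\kappa\ge1/(2s)$ | $(\log n/n)^{1/2}$ | (2.3) |

The following points emerge.

(i) The rate for known locations is attainable if and only if $\kappa\le2s-3/2$.

(ii) For two samples, the rate is $n^{-2s/(4s+1)}$ when $s\ge3/4$ and $(\sqrt{\log n}/n)^{2s/(4s+1)}$ when $s<3/4$. In the present model, the logarithmic factor seen in the upper bound of Collier (2012) is thus necessary below $3/4$ and avoidable from $3/4$ onwards.

(iii) For large $\kappa$, the rate no longer depends on $\kappa$. It is the same for every $s<1$, and it drops by a factor $\log n$ at $s=1$.

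(iv) For $s\ge1$, case (b) also covers faster growth of $k$. Exponentially many samples give the rate $n^{-s}$, and no number of samples gives a better one.

## 5 Conclusions

We have determined how well equality of quantile density functions can be tested from uncensored samples of equal size, over the class $\mathcal F$ and in the distance (1.3). The rates, including their logarithmic factors, are exact up to constants in the three ranges of (1.4). For $s\ge1$, it is enough to centre the samples with an unbiased correction. For rougher densities and sufficiently many samples, the optimal rate is attained by searching over alignments. When $s<3/4$, two samples already fall in this range.

Some cases are not settled. When $k/n^{2s-3/2}$ tends to infinity more slowly than any power of $n$, our bounds can differ by a power of $\log n$. For $s<1$, we have not found the rate when $k$ grows faster than every power of $n$.

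Both tests use $s$ and $M$, and their constants have not been tuned for practice. The search in (2.3) takes polynomial time for fixed $k$ but exponential time in $k$, and we do not know whether this can be avoided. Censored samples, and separation measured by a norm of $q_i-q_j$, remain to be studied.
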